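\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\EXP}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{center}
{\Large\bfseries A short proof of uniform rates for kernel estimators\\ of the stationary density of a Markov chain}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider the kernel estimator of the stationary density of a geometrically ergodic Markov chain on a compact set $S\subset\R^d$. \citet{cfmp} obtained a probability bound and almost sure rates for its uniform error, by means of a Bernstein inequality for $\varphi$-mixing sequences. We give a short, self-contained proof of their theorem, with a smaller bound and one hypothesis fewer. The dependence is handled by applying $\log y\ge 1-1/y$ to the factors of a single product of mean one. No blocking, regeneration, spectral theory or variance estimate is needed. The Lipschitz condition on the density has to be understood on $\R^d$: if it is imposed only on $S$, the statement can fail at the boundary. In that case the same proof tells exactly when the almost sure rate holds, and how to correct the estimator.
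\end{abstract}

\section{Introduction}\label{sec:intro}

Given a trajectory $X_1,\dots,X_n$ of a Markov chain on a compact set $S\subset\R^d$, we want to estimate the density $g$ of its stationary distribution, uniformly on $S$. \citet{cfmp} came to this problem from ecology. They model the movement of an animal by a reflected Brownian motion with drift, and its core area by a level set of $g$. Their main result, Theorem 1, gives uniform rates for the kernel estimator of $g$, and their level set results are built on it. The purpose of this paper is to prove that theorem from first principles. (Statements and numbering refer to the arXiv version.)

The difficulty lies in the deviation of the estimator at one point. With bandwidth $h$, the estimator is an average of terms that can be as large as $h^{-d}$ but have bounded mean. One must show that a deviation of size $\delta$ has exponentially small probability, with an exponent of order $nh^d\delta^2$. The original proof shows that the chain is $\varphi$-mixing, following \citet{cd}, and then invokes the inequality of \citet{collomb}. This requires choosing a block length, estimating moments, and comparing expectations under the initial and the stationary laws.

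Collomb's inequality could be exchanged for another bound of Bernstein type, but the work would then be in the proof of that bound. Such bounds have been obtained by coupling \citep{samson}, by spectral perturbation \citep{lezaud,paulin}, by $L^2$ estimates for finite chains \citep{cllm} and, recently, by resolvent estimates \citep{zhu}. Regeneration is another route \citep{adamczak}, which \citet{bp} applied to kernel estimators. The shortest concentration proofs that we know do not reach the required order. The Hoeffding inequalities of \citet{go} and \citet{kachaiev} give the exponent $nh^{2d}\delta^2$, and the elementary inequality of \citet{hl} gives $nh^{3d/2}\delta^2$.

Our contribution is a derivation of the exponent $nh^d\delta^2$ in a few lines, for both tails and every initial distribution at once. Its ingredients are classical. One is the multiplicative martingale of \citet{dv}; see \citet{cerf} for a non-asymptotic use of it. The other is the bounded solution $u$ of Poisson's equation, on which the proof of \citet{go} is also based. We form the martingale with the function $1+tu$. This is a perturbed test function in the sense of \citet{kushner}, and is the first-order approximation of the eigenfunction used in the spectral approach \citep[see][]{km}. The observation, which we have not found in the literature, is that for non-negative summands this approximation is enough: its error is controlled by the very sum that is being estimated.

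\subsection{Roadmap}
Section \ref{setup} fixes the notation and the ergodicity assumption. Section \ref{estimation} states the deviation inequality (Lemma \ref{dev}) and the main result (Theorem \ref{main}). Densities that do not vanish on $\partial S$ are treated in Corollary \ref{boundary}, which is illustrated in Section \ref{examples}. The whole proof of Theorem \ref{main}, including that of Lemma \ref{dev}, is in Appendix A. Corollary \ref{boundary} is proved in Appendix B.

\section{Geometrically ergodic Markov chains}\label{setup}

\subsection{Notation}
We write $\mu_L$ for Lebesgue measure, $\mathcal{B}(x,r)$ for the closed Euclidean ball with centre $x$ and radius $r$, and $\omega_d=\mu_L(\mathcal{B}(0,1))$. Throughout, $S\subset\R^d$ is compact and $B(S,r)=\bigcup_{x\in S}\mathcal{B}(x,r)$. By compactness, $\mu_L(B(S,r))$ decreases to $\mu_L(S)$ as $r\downarrow0$.

\subsection{Ergodic properties}
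Let $\{X_n\}$ be a time-homogeneous Markov chain on $S$, with transition kernel $P$ and an arbitrary initial distribution. For a bounded Borel function $f$ and a probability $\pi$, put $Pf(x)=\int f(y)P(x,dy)$ and $\pi f=\int f\,d\pi$. We keep the terminology of \citet{cfmp} for the next property, which is often called uniform ergodicity.

\begin{definition}
The chain is \emph{geometrically ergodic} if it has an invariant probability $\pi$ such that, for some $\gamma>0$ and $0<\rho<1$,
\begin{equation}\label{ge}
|P^k(x,A)-\pi(A)|\le\gamma\rho^k
\end{equation}
for every $k\ge1$, $x\in S$ and Borel set $A\subset S$. We then set $\tau=1+\gamma\rho/(1-\rho)$.
\end{definition}

\section{Estimation of the stationary distribution}\label{estimation}

Let $K\colon\R^d\to[0,\infty)$ be bounded and Lipschitz, with $\int K(z)dz=1$ and $\kappa=\int\|z\|K(z)dz<\infty$. Call $k_1$ its maximum and $R$ its Lipschitz constant. For a bandwidth $h=h_n>0$, put $K_h(x)=h^{-d}K(x/h)$ and
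\[
\hat g_n(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad x\in\R^d.
\]

The Markov property is used only in the following lemma. Inequalities of this form are known; see in particular \citet{cllm} for finite chains. What matters here is its proof.

\begin{lemma}\label{dev}
Let $\{X_n\}$ be geometrically ergodic, and let $f\colon S\to[0,b]$ be a Borel function with $\pi f\le v$, where $b,v>0$. For all $n\ge1$ and $0<\delta\le v$,
\[
\prob\Big(\Big|\frac1n\sum_{i=1}^nf(X_i)-\pi f\Big|\ge\delta\Big)
\le6\exp\Big(-\frac{n\delta^2}{24\,\tau bv}\Big).
\]
\end{lemma}

\begin{theorem}\label{main}
Let $\{X_n\}$ be a geometrically ergodic chain on $S$. Suppose that $\pi$ has a density $g$ that is Lipschitz on $\R^d$ with constant $C_g$. Put $g_1=\max_Sg$ and $c=4\mu_L(S)/\omega_d$. Let $h=h_n\to0$ and $\beta_n\to\infty$ satisfy $\beta_nh_n\to0$, and write
\[
E_n=\sup_{x\in S}|\hat g_n(x)-g(x)|.
\]
\begin{itemize}
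\item[a)] For every $\eps>0$ and all sufficiently large $n$,
\begin{equation}\label{new}
\prob(\beta_nE_n>\eps)\le\frac{3c}{h^{d(d+2)}}
\exp\Big(-\frac{\eps^2}{96\,\tau k_1g_1}\,\frac{nh^d}{\beta_n^2}\Big).
\end{equation}
\item[b)] If $\alpha_n=o(1/\beta_n)$, then for every $\eps>0$ and all sufficiently large $n$,
\begin{multline}\label{old}
\prob(\beta_nE_n>\eps)\le C\frac{\beta_n}{nh^d}+C'h\beta_n\\
+3c\exp\Big(-\eps\alpha_n\frac{nh^d}{4\beta_n}-d(d+2)\log h\Big),
\end{multline}
where $C=2k_1\gamma\sum_{k\ge1}\rho^k$ and $C'=\kappa C_g$.
\item[c)] If $nh^d/(\beta_n^2\log n)\to\infty$, then $\beta_nE_n\to0$ a.s. In particular, this holds if $\alpha_n=o(1/\beta_n)$ and $\alpha_nnh^d/(\beta_n\log n)\to\infty$.
\end{itemize}
\end{theorem}

\begin{remark}
\begin{itemize}
\item[i)] Parts b) and c) contain Theorem 1 of \citet{cfmp}, including the assertion that $c$ depends only on $d$ and $\mu_L(S)$. Their hypothesis $\log(n)/\beta_n\to0$, which comes from the choice of block length, is not needed. The proof shows that the first two terms of \eqref{old} can be dropped, and it specifies how large $n$ must be.
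\item[ii)] For $h=(\log n/n)^{1/(d+2)}$ we have $nh^d/(\beta_n^2\log n)=(\beta_nh)^{-2}$. Part c) then applies to every $\beta_n\to\infty$ that is $o\big((n/\log n)^{1/(d+2)}\big)$.
\end{itemize}
\end{remark}

\subsection{Estimation near the boundary}

\citet{cfmp} assume a Lipschitz density, without saying on which set. If $g$ is Lipschitz on $\R^d$, as in Theorem \ref{main}, then it vanishes on $\partial S$. If it is Lipschitz only on $S$, the conclusions can be false (Section \ref{counter}), because the mass
\[
m_h(x)=\int_SK_h(x-y)\,dy
\]
need not be close to one near $\partial S$. The bias estimate in the original proof takes this mass to be one. The next result describes what is true under the weaker hypothesis.

\begin{corollary}\label{boundary}
Assume the hypotheses of Theorem \ref{main}, except that $g$ is only required to be Lipschitz on $S$.
\begin{itemize}
\item[i)] Conclusions a), b) and c) hold for $E_n=\sup_S|\hat g_n-m_hg|$.
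\item[ii)] They also hold for $E_n=\sup_T|\hat g_n-g|$, whenever the non-empty set $T\subset S$ satisfies
\begin{equation}\label{leak}
\beta_n\sup_{x\in T}\,(1-m_h(x))\,g(x)\to0.
\end{equation}
Every compact $T\subset\operatorname{int}(S)$ satisfies \eqref{leak}. If $nh^d/(\beta_n^2\log n)\to\infty$, then \eqref{leak} is also necessary for $\beta_n\sup_T|\hat g_n-g|\to0$ a.s.
\item[iii)] Suppose that $K(0)>0$ and that $S$ is a union of closed balls of a fixed radius $r_0>0$. If $nh^d/(\beta_n^2\log n)\to\infty$, then
\[
\beta_n\sup_{x\in S}\Big|\frac{\hat g_n(x)}{m_h(x)}-g(x)\Big|\to0\quad\text{a.s.}
\]
\end{itemize}
\end{corollary}

Division by $m_h$ is the usual edge correction \citep{diggle}. It requires $S$ to be known.

\section{Examples}\label{examples}

Both examples concern densities that are positive on $\partial S$. Neither is used in the proofs.

\subsection{Uniform observations on an interval}\label{counter}
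Let the $X_i$ be independent and uniform on $S=[0,1]$. Then \eqref{ge} holds and $g=1$ is Lipschitz on $S$. Take $K(z)=\max\{1-|z|,0\}$, $h=\alpha_n=n^{-1/4}$ and $\beta_n=n^{1/8}$. These sequences meet all the conditions above, as well as $\log(n)/\beta_n\to0$, and the right-hand side of \eqref{old} tends to zero. However, $\EXP\hat g_n(0)=1/2$, so Lemma \ref{dev} with $b=1/h$, $v=1/2$ and $\delta=1/4$ gives $\prob(\hat g_n(0)\ge3/4)\to0$. Hence $\prob(\beta_nE_n>\eps)\to1$, and both b) and c) fail. Thus ``on $\R^d$'' cannot be replaced by ``on $S$'' in Theorem \ref{main}.

\subsection{Reflected Brownian motion with drift}
Let $S$ be the closure of a bounded domain with $C^2$ boundary, and let $V\in C^2(\R^d)$. Brownian motion with drift $\nabla V$, normally reflected at $\partial S$ and observed at equally spaced times, is a geometrically ergodic chain \citep[Propositions 1 and 2]{cfmp}. Its stationary density is proportional to $e^{2V}$ on $S$, so Corollary \ref{boundary} is the relevant statement. By ii), $\hat g_n$ has the rate of Theorem \ref{main} on every compact subset of the domain. A $C^2$ boundary also makes $S$ a union of balls of a fixed radius, so by iii) the corrected estimator has that rate on all of $S$ when $K(0)>0$.

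\section{Appendix A}

\begin{proof}[Proof of Lemma \ref{dev}]
Dividing $f$, $v$ and $\delta$ by $b$, we may assume $b=1$. Put $p=\pi f$ and $D=\frac1n\sum_{i=1}^nf(X_i)-p$. Since $f=\int_0^1\mathbb{I}_{\{f>s\}}ds$, \eqref{ge} gives $|P^kf-p|\le\gamma\rho^k$ for $k\ge1$. So the series $u=\sum_{k\ge0}(P^kf-p)$ converges uniformly, and
\[
|u|\le\tau,\qquad u-Pu=f-p.
\]

For $|t|\le1/(2\tau)$ let $w=1+tu$. Both $w$ and $Pw$ take values in $[1/2,3/2]$. By the Markov property, $\prod_{i=2}^nw(X_i)/Pw(X_{i-1})$ has mean one. Multiplying it by $w(X_1)/Pw(X_n)\le3$, we get
\begin{equation}\label{product}
\EXP\prod_{i=1}^n\frac{w(X_i)}{Pw(X_i)}\le3.
\end{equation}
From $\log y\ge1-1/y$, $|1/w-1|\le2\tau|t|$ and $|f-p|\le f+p$,
\[
\log\frac{w}{Pw}\ \ge\ \frac{w-Pw}{w}\ =\ \frac{t(f-p)}{w}\ \ge\ t(f-p)-2\tau t^2(f+p).
\]
Substituting in \eqref{product},
\begin{equation}\label{mgf}
\EXP\exp\Big(n\big[tD-2\tau t^2(D+2p)\big]\Big)\le3.
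\end{equation}

Take $t=\pm\delta/(12\tau v)$, which is allowed because $\delta\le v$. On the event $\{\pm D\ge\delta\}$ we have $D+2p\le|D|+2v\le3v|D|/\delta$, so the square bracket in \eqref{mgf} is at least $|tD|-|tD|/2\ge\delta^2/(24\tau v)$. By Markov's inequality, each of the two events has probability at most $3\exp(-n\delta^2/(24\tau v))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $g_h(x)=\int_SK_h(x-y)g(y)\,dy$ and $Z=\hat g_n-g_h$. Fix $\eps>0$, and put $\delta=\eps/(2\beta_n)$ and $r=h^{d+2}$. Note that $\mu_L(S)>0$, because $\pi$ has a density. Hence, for all large $n$,
\begin{equation}\label{large}
\delta\le g_1,\qquad(2R+\kappa C_g)h\le\delta,\qquad\mu_L(B(S,r))\le2\mu_L(S).
\end{equation}
We prove \eqref{new} for every $n$ that satisfies \eqref{large}.

Lemma \ref{dev}, with $f=K_h(y-\cdot)$, $b=k_1h^{-d}$ and $v=g_1$, gives
\[
\prob(|Z(y)|\ge\delta)\le6q\quad\text{for all }y\in\R^d,
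\qquad\text{where }q=\exp\Big(-\frac{nh^d\delta^2}{24\,\tau k_1g_1}\Big).
\]
Both $\hat g_n$ and $g_h$ are averages of translates of $K_h$, so $Z$ is Lipschitz with constant $2Rh^{-d-1}$. Therefore, if $|Z(x)|>\delta+2Rh$ for some $x\in S$, the random set $A=\{y\in B(S,r)\colon|Z(y)|\ge\delta\}$ contains the ball $\mathcal{B}(x,r)$. By Markov's inequality and Fubini's theorem,
\begin{equation}\label{fluct}
\prob\Big(\sup_S|Z|>\delta+2Rh\Big)\le\frac{\EXP\mu_L(A)}{\omega_dr^d}
\le\frac{12\,\mu_L(S)\,q}{\omega_dr^d}=\frac{3c\,q}{h^{d(d+2)}}.
\end{equation}
Since $g$ is Lipschitz on $\R^d$ and vanishes outside $S$, the bias satisfies
\begin{equation}\label{bias}
|g_h(x)-g(x)|\le\int_{\R^d}K(z)\,|g(x-hz)-g(x)|\,dz\le\kappa C_gh.
\end{equation}
If $\beta_nE_n>\eps$, then \eqref{bias} and \eqref{large} give $\sup_S|Z|>2\delta-\kappa C_gh\ge\delta+2Rh$. So a) follows from \eqref{fluct}.

For b), take $n$ so large that, in addition, $\alpha_n\beta_n\le\eps/(24\tau k_1g_1)$. The right-hand side of \eqref{new} is then at most the last term of \eqref{old}.

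For c), the hypothesis implies that, for large $n$, $h^{-d}\le n$ and the exponential in \eqref{new} is at most $n^{-d-4}$. Then $\prob(\beta_nE_n>\eps)\le3c/n^2$, and the Borel--Cantelli lemma, applied with $\eps=1,1/2,1/3,\dots$, gives $\beta_nE_n\to0$ a.s. The last assertion holds because $\alpha_n\le1/\beta_n$ for large $n$.
\end{proof}

\section{Appendix B}

\begin{proof}[Proof of Corollary \ref{boundary}]
In the proof of Theorem \ref{main}, the Lipschitz property of $g$ enters only through \eqref{bias}.

i) Replace \eqref{bias} by the following bound, valid for $x\in S$:
\[
|g_h(x)-m_h(x)g(x)|\le\int_SK_h(x-y)\,|g(y)-g(x)|\,dy\le\kappa C_gh.
\]

ii) Let $e_n=\sup_T(1-m_h)g$. By the last display, $\sup_T|g_h-g|\le\kappa C_gh+e_n$. Under \eqref{leak} we have $(2R+\kappa C_g)h+e_n\le\delta$ for large $n$, and the proof of Theorem \ref{main} applies with this as the second condition in \eqref{large}. If $T\subset\operatorname{int}(S)$ is compact, it lies at a distance $\eta>0$ from $\R^d\setminus S$, and for $x\in T$,
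\[
1-m_h(x)\le\int_{\|z\|\ge\eta/h}K(z)\,dz\le\kappa h/\eta.
\]
Then \eqref{leak} follows from $\beta_nh\to0$. Necessity follows from i) and the inequality $e_n\le\sup_T|\hat g_n-g|+\sup_S|\hat g_n-m_hg|$.

iii) Choose $a>0$ such that $K\ge K(0)/2$ on $\mathcal{B}(0,2a)$, and let $h\le r_0/a$. Each $x\in S$ belongs to a ball of radius $r_0$ contained in $S$. Shrinking that ball towards $x$ gives a ball of radius $ah$ contained in $S\cap\mathcal{B}(x,2ah)$. Hence $m_h(x)\ge m_0:=K(0)\,\omega_da^d/2>0$, and $|\hat g_n/m_h-g|\le|\hat g_n-m_hg|/m_0$ on $S$. The claim follows from i).
\end{proof}

\end{document}
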